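\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd,listings,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\calc}{\ensuremath{\lambda^4}}
\newcommand{\kw}[1]{\mathtt{#1}}
\newcommand{\Prio}{\mathit{Prio}}
\newcommand{\first}{\mathit{first}}
\newcommand{\last}{\mathit{last}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\tr}[1]{\llbracket #1\rrbracket}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}

\title{The Price of Priority Types for Purely Functional Futures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The calculus \calc{} of Muller, Acar and Harper combines purely functional
futures with partially ordered priorities. Its type system lets a thread sync
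only on threads of equal or higher priority, which makes every cost graph
\emph{well-formed}, that is, free of priority inversions. It also rejects some
programs whose cost graphs are well-formed. We ask whether these programs can
be rewritten to type-check, and at what cost, if their input and output events
must keep their values, priorities, threads and dependences.

We show that, in \calc{} with datatypes and arithmetic, they always can. A
terminating well-formed run with work $N$ becomes one with work $\tO(N^2)$, and
the span of each thread grows by a polylogarithmic factor. We then prove lower
bounds for rewritten programs of polynomial size. For every $\varepsilon>0$
there are programs, well-formed on all inputs, that forward opaque messages and
whose well-typed equivalents over the same (large) priority order need either
work $N^{2-\varepsilon}$ or polynomially longer spans. With just two priorities,
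there is a server with work $\tO(n)$, well-formed whenever its clients follow a
protocol, whose well-typed equivalents need work $\tOm(n^{3/2})$ regardless of
response time. For other parameters of this server, polylogarithmic work per
reply forces total work $\tOm(n^2)$. Mutable references reduce all of these
overheads to a constant factor.
\end{abstract}

\section{Introduction}

A parallel interactive program should answer urgent requests quickly, however
much background work it is doing. Muller, Acar and Harper~\cite{MAH18} showed
how a language can guarantee this. Their language PriML, and its core calculus
\calc, attach a priority from a partial order to every thread. The guarantee
has two parts:
\begin{itemize}
\item A scheduling theorem bounds the response time of a thread independently of
lower-priority work, provided that the cost graph of the run is
\emph{well-formed}.
\item A soundness theorem shows that well-typed programs have well-formed cost
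graphs.
\end{itemize}
The converse of the second part fails. The type system rejects every sync on a
lower-priority thread, whereas well-formedness allows one if the dependences of
the program force that thread to finish before the syncing thread starts.

This need not matter if a programmer can work around it cheaply. In this paper,
we ask whether that is so. \emph{Does every program with well-formed cost graphs
have a well-typed equivalent, and how efficient can the equivalent be?} We
require the equivalent to perform the same input and output events, at the same
priorities, grouped into threads in the same way and with the same dependences
between them. Its algorithms, data structures and auxiliary threads are
arbitrary.

We find that an equivalent always exists but may be polynomially more expensive.
To our knowledge, neither completeness nor a lower bound on the overhead was
previously known for this type system. We work in \calc{} with datatypes, word
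arithmetic and named channels, and the lower bounds concern programs of
polynomial size. The notations $\tO$ and $\tOm$ hide polylogarithmic factors.
Our results are as follows.
\begin{itemize}
\item A translation into well-typed programs that turns a terminating
well-formed run with work $N$ into an equivalent run with work $\tO(N^2)$,
lengthening the span of each thread by a polylogarithmic factor
(Theorem~\ref{thm:complete}).
\item A proof that the exponent 2 is optimal for translations that keep the
priority order and nearly preserve spans (Theorem~\ref{thm:quadratic}). The hard
programs are well-formed on all inputs. They use opaque messages and a priority
order that grows with $N$.
\item A lower bound with two priorities and no opaque data, for a server that is
well-formed when its clients follow a protocol (Theorem~\ref{thm:server}). It
holds even if the equivalent declares new priorities. Typing raises the work
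from $\tO(n)$ to $\tOm(n^{3/2})$ for one choice of parameters, and to
$\tOm(n^2)$ for another if replies must stay cheap
(Corollary~\ref{cor:server}).
\item A reduction from Steiner shortcuts (Theorem~\ref{thm:steiner}). With a
recent result of Bernstein et al.~\cite{B26}, it rules out polylogarithmic
overhead in both work and span for two-priority programs with opaque messages
that are well-formed on all inputs.
\end{itemize}

\section{Overview}\label{sec:overview}

\paragraph{A harmless sync.}
Consider a document server with priorities $\lo\prec\hi$. Each \emph{item} is
loaded by its own low-priority thread. A \emph{group} thread reads a list of
items and waits for them. A \emph{session} reads a list of groups, waits for
those, and then starts high-priority handlers for its user's queries.
\begin{lstlisting}
fun session c = cmd[lo] {
  do (sync_all (read_groups c));
  spawn[hi] { j <- ret (input (query c));
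              x <- sync (item j);              (* rejected *)
              ret (output (reply c) x) } }
\end{lstlisting}
If the user asks only for items in the chosen groups, item $j$ finishes before
the handler starts. The cost graph is well-formed and a reply takes logarithmic
work, but the marked line is ill-typed.

\paragraph{Repairs.}
Three easy repairs change what the server does. Loading the items at high
priority makes them compete with the handlers. Waiting for all items lets one
slow item block unrelated sessions. Passing the query to a low-priority
continuation lets background work delay the reply. Our notion of equivalence
excludes these by preserving, respectively, the priorities, dependences and
threads of events.

A faithful repair must give the handler, when it starts, a data structure
containing the items it may need. The session can merge its groups' indexes,
which is expensive for the session. It can also pass them on unmerged, which is
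expensive for the handler. Section~\ref{sec:complete} generalizes the first
method to all programs.

\paragraph{Why sharing does not help.}
One would like to merge indexes once and share the result between sessions. But
a structure that depends on many groups is usable only by sessions that wait for
all of them, and the sessions are not known in advance. This is the basis of
Section~\ref{sec:server}. In Section~\ref{sec:quadratic} the dependences are
known in advance, and it is the partial order that prevents sharing.

\section{Programs and Their Costs}\label{sec:model}

\subsection{Static Semantics}

In \calc, expressions form a call-by-value functional language, and commands
manage threads:
\[
m ::= x\leftarrow e;m \;\mid\; \kw{spawn}[\rho;\tau]\{m\}
\;\mid\; \kw{sync}\ e \;\mid\; \kw{ret}\ e .
\]
Priorities come from a finite partial order $R$, and expressions may be
polymorphic in priorities, subject to ordering constraints. A suspended command
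has type $\tau\ \kw{cmd}[\rho]$ and a handle has type $\tau\ \kw{thread}[\rho]$.
A thread may spawn at any priority. A command at priority $\rho$ may sync on a
handle of type $\tau\ \kw{thread}[\rho']$ only if $\rho\preceq\rho'$. A program
is \emph{unchecked} if it is typable once this last premise is deleted.

We add tuples, recursive datatypes and unit-cost arithmetic on words. As usual,
words have $\Theta(\log N)$ bits, where $N$ bounds the work of the original
program. Input and output operations name a channel. A channel carries either a
word or a \emph{message}, a value of an abstract type that can only be input,
copied and output.

\subsection{Dynamic Semantics}

An \emph{environment} $\iota$ is a partial map from input channels to values.
Reading a channel returns its value, or blocks forever if it has none. The
\emph{run} of a program on $\iota$ is the cost graph of all steps that can be
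executed. As in~\cite{MAH18}, it has thread edges between consecutive steps,
spawn edges to the first vertex of a thread, and join edges from the last vertex
of a thread to the syncs on it. Every vertex is an ancestor of itself.

We give each thread $a$ a separate starting vertex $\first(a)$ and, if it
returns, a separate returning vertex $\last(a)$. We also charge a vertex for
entering a bind. These conventions change the work by a constant factor.

A vertex is identified by its position in its thread and the position of that
thread in the spawn tree. Since the language is pure, runs are
\emph{determinate}: if $u$ occurs in the run on $\iota$, and $\iota'$ agrees with
$\iota$ on the channels read by ancestors of $u$, then $u$ and its ancestors
occur unchanged in the run on $\iota'$. In particular, removing channels from an
environment removes exactly the descendants of the vertices that read them.

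A run is \emph{complete} if it is finite and all of its threads return. Its
\emph{work} is its number of vertices. The \emph{span} $S(a)$ of a thread is the
largest number of vertices on a path that ends at $\last(a)$ and avoids the
proper ancestors of $\first(a)$. This is the span term in the response-time
bound of~\cite{MAH18}.

\begin{defn}[\cite{MAH18}]
A complete run is \emph{well-formed} if, for every thread $a$, every ancestor
$u$ of $\last(a)$ with $\Prio(a)\not\preceq\Prio(u)$ is an ancestor of
$\first(a)$.
\end{defn}

\begin{defn}
An \emph{event} is an input or output vertex, labeled with its channel, value
and priority. The \emph{behavior} of a run consists of its events, their
ancestor order, and their partition into threads. A program $\Pi'$
\emph{implements} $\Pi$ on a set of environments if, on each of them, both runs
are complete and their behaviors are isomorphic. Its \emph{stretch} is the
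largest factor by which the span of a thread containing events increases.
\end{defn}

\paragraph{The machine.}
For the lower bounds, we need to say what one step can do. Evaluate the program
on an environment machine. A compound value is a code position paired with a
pointer to its variable bindings. Bindings are kept in persistent stacks with
constant-time extension and logarithmic-time access~\cite{Myers83}, and
continuations in linked lists. A step makes $O(1)$ accesses and allocations. For
programs of size $N^{O(1)}$, this gives the following properties, with
$\kappa=O(\log N)$.
\begin{enumerate}
\item Each vertex has an immutable \emph{record} of $O(1)$ words and $O(1)$
pointers to its ancestors. The record specifies the next operation of the
thread, including its channel or handle. A handle is a pointer to the spawning
vertex, and a message is a pointer to the vertex that input it.
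\item Each step \emph{inspects} at most $\kappa$ records. It starts from its
predecessor along a thread or spawn edge and follows pointers in records already
inspected. A sync on $b$ inspects the vertex that spawned $b$, and then also
$\last(b)$.
\item The step is determined by the words it inspects and any word it inputs.
Pointers are never compared. Those it stores are copied from inspected records,
or point to inspected vertices or to the new vertex.
\end{enumerate}
Constants in the lower bounds may depend on the polynomial that bounds the
program size and on the constant in the word length.

\subsection{Consequences of Typing}

The first lemma is the soundness theorem of~\cite{MAH18}. We include a proof
because we need it for incomplete runs.

\begin{lem}\label{lem:sound}
In any run of a well-typed program, if $u$ is an ancestor of a vertex $w$ of
thread $a$ and $\Prio(a)\not\preceq\Prio(u)$, then $u$ is a proper ancestor of
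$\first(a)$.
\end{lem}
\begin{proof}
By induction on $w$ in the ancestor order. We have $u\ne w$, which settles the
case $w=\first(a)$. Otherwise let $w^-$ precede $w$ in $a$. By induction it
suffices to show that $u$ is an ancestor of $w^-$. This is clear unless $w$
syncs on a thread $b$ and $u$ is an ancestor of $\last(b)$. In that case type
preservation gives $\Prio(a)\preceq\Prio(b)$, so $\Prio(b)\not\preceq\Prio(u)$.
By induction, $u$ is an ancestor of the vertex that spawned $b$. That vertex is
an ancestor of $w^-$, whose record holds the handle.
\end{proof}

A \emph{handler} is a thread whose events are one input, the \emph{query},
followed by one output, the \emph{reply}. Its \emph{reaction} is the set of
vertices that are both descendants of the query and ancestors of the reply. In
every schedule on $P$ processors, a reaction of size $Q$ occupies at least $Q/P$
time steps.

In the next two lemmas, $g\subseteq g^+$ are runs of a well-typed program. The
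environment of $g^+$ has one additional channel. That channel is read just once,
by the query of a handler $H$ whose reply $r$ is in $g^+$. We call the vertices
of $g$ \emph{old}. Thus the reaction consists of the ancestors of $r$ that are
not old.

\begin{lem}\label{lem:reaction}
Every reaction vertex has priority at least $\Prio(H)$, and belongs either to
$H$ or to a thread spawned by a reaction vertex.
\end{lem}
\begin{proof}
The ancestors of $\first(H)$ are old, so Lemma~\ref{lem:sound} gives the first
claim. Let $u$ be a minimal counterexample to the second. Its thread has an old
first vertex, and by minimality its predecessor in that thread is old. Since $u$
is not the query, it is a sync on a thread $b$ with $\last(b)$ in the reaction.
The handle occurs in an old record, so $b$ was spawned by an old vertex. By
minimality, $b=H$. But $\last(H)$ is not an ancestor of $r$.
\end{proof}

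There is a \emph{link} from $x$ to $y$ if the record of $x$ points to $y$. There
is a \emph{jump} from $x$ to $\last(b)$ if $x$ spawns $b$ and
$\Prio(H)\preceq\Prio(b)$. A \emph{move} is a link or a jump.

\begin{lem}\label{lem:path}
Suppose that $r$ outputs a message input by an old vertex $z$, and that paths in
the reaction have at most $S$ vertices. Let $x_0$ be the predecessor of the
query. Then at most $(\kappa+1)S$ moves lead from $x_0$ to $z$ through old
ancestors of $r$.
\end{lem}
\begin{proof}
Let $u$ be a reaction vertex, and let the longest path in the reaction that ends
at $u$ have $t$ vertices. We show by induction on $t$ that every old vertex that
$u$ inspects or points to can be reached in $(\kappa+1)t$ such moves.

We can reach $x_0$, and the old targets of pointers in the reaction vertices
properly preceding $u$, in $(\kappa+1)(t-1)$ moves. By
Lemma~\ref{lem:reaction}, the first record that $u$ inspects belongs to $x_0$ or
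to a reaction vertex. Each later old record it inspects is either the target of
a pointer in an inspected record or belongs to $\last(b)$, where $u$ syncs on
$b$. In the latter case the vertex that spawned $b$ is old and has been
inspected, and $\Prio(H)\preceq\Prio(u)\preceq\Prio(b)$, so this is a jump. Each
inspection therefore adds at most one move, and the pointers stored by $u$ add
one more. All of these vertices are ancestors of $u$. Now take $u=r$.
\end{proof}

\section{Completeness}\label{sec:complete}

Our translation gives each thread a table of the results of the threads known to
have finished. A forbidden sync becomes a lookup.

\paragraph{Names and tables.}
The main thread has the empty name, and child number $k$ of the thread named $p$
has the name $pk$; these are pedigrees in the sense of~\cite{LSS12}. A
\emph{table} is a prefix-closed set of names, some of which are bound to
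results. Names can be long, so we compare them by the doubling technique of
Karp, Miller and Rosenberg~\cite{KMR72}.

\begin{lem}\label{lem:table}
Suppose that all names come from a run with at most $N$ vertices. Well-typed
fork-join commands at any one priority can, with polylogarithmic span,
\begin{enumerate}
\item extend a name, with work $O(\log N)$;
\item look up a bound name of length $D\ge1$, with work $O(D\log N)$;
\item insert a binding, or unite two tables that agree on common bindings, with
work $\tO(N)$.
\end{enumerate}
\end{lem}
\begin{proof}
Store a name as a list of complete binary trees of distinct sizes whose leaves
spell it. Extension is a binary increment. Store a table as a sequence of nodes,
each with its parent's index, its last letter and its binding, if any. Sequences
and dictionaries are balanced trees, so mapping, filtering and sorting take work
$\tO(N)$ and polylogarithmic span.

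For a node $z$, let $\mathit{up}_i(z)$ be its $2^i$th ancestor, or the root if
there is none. Let $\mathit{rk}_i(z)$ be the lexicographic rank of the last $2^i$
letters of its name, padded on the left with blanks, among these strings for all
nodes. Then $\mathit{up}_{i+1}=\mathit{up}_i\circ\mathit{up}_i$, and
$\mathit{rk}_{i+1}$ is obtained by sorting the pairs
$(\mathit{rk}_i(\mathit{up}_i z),\mathit{rk}_i z)$. For $i=\lceil\log N\rceil$,
equal ranks mean equal names. To unite two tables, compute these ranks on their
concatenation and merge the nodes of equal rank. Insertion is union with the
table of prefixes of the name.

After either operation, recompute the ranks. Store dictionaries that map letters
to $\mathit{rk}_0$, the above pairs to $\mathit{rk}_{i+1}$, and
$(\mathit{up}_i z,\mathit{rk}_i z)$ to $z$. To look up a name, rank its trees
bottom-up in parallel. This succeeds because every subtree spells a suffix of a
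name in the table. Then descend from the root of the table with one dictionary
access per tree.
\end{proof}

\paragraph{The translation.}
We first remove priority polymorphism. Working from the outside in, replace each
priority abstraction by the tuple of its suspended instances at the constants
that satisfy its constraint. Instantiation becomes a projection and an
application. The two priorities at each sync are now constants.

A \emph{state} $(p,k,t)$ consists of a name, a child counter and a table. We
translate types by
\begin{align*}
\tr{\tau\ \kw{cmd}[\rho]} &=
 \mathit{state}\to(\tr\tau\times\mathit{state})\ \kw{cmd}[\rho],\\
\tr{\tau\ \kw{thread}[\rho]} &=
 \mathit{name}\times(\tr\tau\times\mathit{table})\ \kw{thread}[\rho],
\end{align*}
and homomorphically otherwise. Results in tables belong to a recursive datatype
with a constructor $\kw{In}_\tau$, taking a $\tr\tau$, for each of the finitely
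many result types at a spawn or sync. Expressions are translated
homomorphically, except that $\kw{cmd}[\rho]\{m\}$ becomes
$\lambda s.\kw{cmd}[\rho]\{\tr m_\rho\,s\}$. Figure~\ref{fig:tr} translates
commands. The main command starts with the empty name and no bindings. If $R$
has a greatest element $\top$, then $\mathit{insert}_\top$ and
$\mathit{union}_\top$ simply return their first argument.

\begin{figure}
\begin{align*}
\tr{\kw{ret}\ e}_\rho\,s &= \kw{ret}\,(\tr e,s)\\
\tr{x\leftarrow e;m}_\rho\,s &= (x,s')\leftarrow\tr e\,s;\ \tr m_\rho\,s'\\
\tr{\kw{spawn}[\rho';\tau]\{m\}}_\rho(p,k,t) &=
 h\leftarrow\kw{spawn}[\rho']\{\,
 (v,(\_,\_,t'))\leftarrow\tr m_{\rho'}(pk,0,t);\\
 &\qquad\quad t''\leftarrow\mathit{insert}_{\rho'}(t',pk,\kw{In}_\tau v);\
 \kw{ret}\,(v,t'')\,\};\\
 &\quad\ \kw{ret}\,((pk,h),(p,k+1,t))\\
\tr{\kw{sync}\ e}_\rho(p,k,t) &=
 (q,h)\leftarrow\kw{ret}\,\tr e;\ (v,t')\leftarrow\kw{sync}\ h;\\
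 &\quad\ t''\leftarrow\mathit{union}_\rho(t,t');\ \kw{ret}\,(v,(p,k,t''))
 \qquad\text{if }\rho\preceq\rho'\\
\tr{\kw{sync}\ e}_\rho(p,k,t) &=
 (q,h)\leftarrow\kw{ret}\,\tr e;\
 \kw{In}_\tau v\leftarrow\mathit{lookup}_\rho(t,q);\\
 &\quad\ \kw{ret}\,(v,(p,k,t))\qquad\text{if }\rho\not\preceq\rho'
\end{align*}
\caption{Translation of commands. In the last two clauses, $e$ has type
$\tau\ \kw{thread}[\rho']$. A failed lookup diverges.}
\label{fig:tr}
\end{figure}

\begin{thm}[Completeness]\label{thm:complete}
For every unchecked program $\Pi$ there is a well-typed program over the same
priorities that implements $\Pi$ on all environments where the run of $\Pi$ is
complete and well-formed. If that run has work $N$, the new run has work
$\tO(N^2)$ and stretch $(\log N)^{O(1)}$. If $R$ has a greatest element, the
work at that priority grows by a factor of only $O(D\log N)$, where $D\ge1$
bounds the nesting depth of spawns.
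\end{thm}
\begin{proof}
The translation is well-typed because every sync in it satisfies the priority
premise. Fix a complete well-formed run of $\Pi$. We show by induction on its
vertices $u$ that the translated thread simulates $u$, with values related by
the translation, and that the following holds afterward:
\begin{quote}
The table binds to its translated result every thread $b$ such that $\last(b)$
is an ancestor of $u$ and $\Prio(b)$ is not the greatest element.
\end{quote}
Ordinary steps and first vertices acquire no new ancestors of this kind. A
returning vertex acquires only itself, and inserts the required binding. A
permitted sync on $b$ acquires the ancestors of $\last(b)$, and the union
supplies their bindings. At the greatest priority no union is needed: by
well-formedness, those bindings were present when the thread started.

For a forbidden sync of $a$ on $b$, the priority of $b$ is not the greatest, and
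well-formedness makes $\last(b)$ an ancestor of $\first(a)$. The lookup
therefore returns the right result. The omitted join edge is implied by a longer
path, so deleting all such edges leaves the ancestor relation unchanged. This
completes the induction.

Each original vertex is thus replaced by a block of vertices at its priority.
Assign the administrative steps that follow an event, spawn or first vertex to
the next block. Every block then has an exit that descends from all of its
vertices. Events, original spawns, and the first and last vertices of original
threads are exits. The edges between blocks leave from exits and correspond to
the retained original edges. Hence a vertex in the block of $u$ is an ancestor
of the exit of the block of $w$ exactly when $u$ was an ancestor of $w$.

It follows that the behavior is preserved, and that a path counted by the new
$S(a)$ traverses the blocks of a path counted by the old $S(a)$. By
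Lemma~\ref{lem:table}, each block has work $\tO(N)$ and polylogarithmic span, and
a block at the greatest priority has work $O(D\log N)$.
\end{proof}

\paragraph{Adding references.}
Suppose that mutable cells can be read and written at every priority, as
in~\cite{MSG20}. Then no tables are needed. Pair each handle with a cell, let
the thread write its result there before returning, and replace each forbidden
sync by a read. By well-formedness, the write is an ancestor of every read, so
there are no races. The behavior is preserved, and work and spans grow by
constant factors. The lower bounds below therefore also separate the pure typed
calculus from its extension with references.

\section{Lower Bounds}

\subsection{The Exponent Two Is Optimal}\label{sec:quadratic}

We use a version of Hesse's graphs~\cite{Hesse03}, which have few edges and
nearly quadratically many paths that must be shortened separately. Fix $d\ge3$,
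let $k$ be large, and put $B=k^d$ and $\ell=dk$. Constants in this subsection
may depend on $d$. As in Behrend's construction~\cite{Behrend46}, the pigeonhole
principle gives a set $Z\subseteq\{1,\dots,B\}^d$ of at least $B^{d-2}/d$ vectors
of equal Euclidean length.

The graph $G$ has layers $0,\dots,\ell$. Each layer has one node for each
$d$-tuple of vectors in $(\mathbb Z/kB\mathbb Z)^d$, and so has $k^{d^3+d^2}$
nodes. An edge from layer $t$ to layer $t+1$ adds an element of $Z$ to component
$t\bmod d$. A \emph{direction} is a tuple $\theta\in Z^d$. A \emph{critical path}
runs from layer $0$ to layer $\ell$ and, for some fixed $\theta$, adds
$\theta_{t\bmod d}$ at each step $t$.

\begin{lem}\label{lem:graph}
There are $\Omega(k^{2d^3-d^2})$ critical paths. Each is the only path between
its endpoints, and is determined by any two of its nodes that are at least $d$
layers apart.
\end{lem}
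\begin{proof}
There are $k^{d^3+d^2}|Z|^d$ critical paths. Any path with the same endpoints as
one of direction $\theta$ adds to component $i$ a total of $k$ vectors whose sum
is congruent to $k\theta_i$. Both sums have coordinates in $[k,kB]$, so they are
equal. Thus $\theta_i$ is an average of vectors of its own length, and strict
convexity makes them all equal to $\theta_i$. Subpaths of a unique path are also
unique. Finally, $d$ consecutive edges determine $\theta$, and $\theta$ and one
node determine the path.
\end{proof}

\paragraph{The program.}
There is a priority $\rho_v$ for each node $v$, with $\rho_v\preceq\rho_u$
exactly when $u$ reaches $v$ in $G$. We add least and greatest priorities $\bot$
and $\top$. The main thread runs at $\bot$ and spawns, in layer order, one
thread at priority $\rho_v$ for each $v$.
\begin{itemize}
\item A thread in layer $0$ inputs a message and returns it.
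\item A thread in an inner layer syncs on its in-neighbors.
\item A thread $c$ in layer $\ell$ outputs \textsf{open}, syncs on its
in-neighbors, and outputs \textsf{loaded}. It then spawns a handler at $\top$,
syncs on the handler, and outputs \textsf{closed}.
\item The handler of $c$ inputs a word and interprets it modulo $|Z|^d$ as a
direction. By binary search in its code, it selects the start of the critical
path that has this direction and ends at $c$. It syncs on that thread and
outputs the message.
\end{itemize}
All events use different channels. Only the handlers make forbidden syncs, and
their targets finish before they start. Hence every run in which all inputs are
supplied is complete and well-formed. The work is $N=O(k^{d^3+2d^2+1})$ and the
program has polynomial size. Handlers have span $O(\log k)$, and threads in
layer $\ell$ have span $O(k^{d^2+1})$.

\begin{thm}\label{thm:quadratic}
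For every $\varepsilon>0$ there are a $\delta>0$ and a family of unchecked
programs with opaque messages, with work $N\to\infty$ and size $N^{O(1)}$, whose
runs are complete and well-formed whenever all inputs are supplied, such that
the following holds for large $N$. Every well-typed implementation on these
environments that has polynomial size, uses the same priority order, and has
stretch at most $N^\delta$ has a run with work at least $N^{2-\varepsilon}$.
\end{thm}
\begin{proof}
Consider an implementation of the above program with work at most $W$ and
stretch at most $\sqrt k$. Its threads corresponding to layer $\ell$ have span at
most some $\gamma=O(k^{d^2+3/2})$. Let $g$ be its run when distinct messages are
supplied but no queries are. We charge each critical path to a link of $g$, and
show that each link is charged at most $\gamma^2$ times.

Call a vertex \emph{late} if it is a descendant of an input event. The
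\emph{lineage} of $u$ is the unique path from the start of the main thread to
$u$ that uses no join edge. Let $\Gamma(u)$ be the set of priorities of the late
vertices on this path. For $u\in g$, it does not depend on the queries.

Fix a critical path $v_0,\dots,v_\ell$. Give the handler of $v_\ell$ the
corresponding query, and give the other handlers arbitrary queries. Let $r$ be
the reply of this handler and $z$ the input event of $v_0$. We make two
observations.
\begin{enumerate}
\item \emph{If $u$ is an ancestor of $r$, then $|\Gamma(u)|\le\gamma$ and every
member of $\Gamma(u)$ is at least $\rho_{v_\ell}$.}
Let $C$ be the thread containing the three events of $v_\ell$. Since
\textsf{open} is not late, no late vertex is an ancestor of $\first(C)$. Since
$r$ is an ancestor of \textsf{closed}, Lemma~\ref{lem:sound} gives the claim
about priorities. The late part of the lineage of $u$ extends through $r$ to a
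path of late vertices ending at $\last(C)$. It therefore has at most
$S(C)\le\gamma$ vertices.
\item \emph{If $w$ is a late ancestor of $u$, then some member of $\Gamma(u)$ is
at most $\Prio(w)$.}
Let $w'$ be the first descendant of $w$ on the lineage of $u$, and let $b$ be
its thread. Then $w'$ is late, and $w$ is not a proper ancestor of $\first(b)$.
By Lemma~\ref{lem:sound}, $\Prio(b)\preceq\Prio(w)$.
\end{enumerate}
Suppose that $u$ is a descendant of $z$ and an ancestor of $r$. By these
observations, $\Gamma(u)$ contains a priority between $\rho_{v_\ell}$ and
$\rho_{v_0}$. This is the priority of a node on a path from $v_0$ to $v_\ell$,
and there is only one such path. We may therefore define
\[
h(u)=\max\{t\mid\rho_{v_t}\in\Gamma(u)\}.
\]

Lemma~\ref{lem:path} gives moves $x_0,x_1,\dots,x_p=z$ through ancestors of $r$
in $g$, where $p=O(\sqrt k\log^2k)$, so $p\le k$ for large $k$. Every $x_i$ is a
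descendant of $z$, by backward induction on $i$: links lead to ancestors, and
for jumps we apply Lemma~\ref{lem:sound} with $\top\not\preceq\rho_{v_0}$. So
$h$ is defined at every $x_i$.

The event \textsf{loaded} is a late ancestor of $x_0$ at priority
$\rho_{v_\ell}$, so the observations give $h(x_0)=\ell$. No proper ancestor of
$z$ is late, so $h(z)=0$. A jump extends a lineage by vertices of priority
$\top$ and leaves $h$ unchanged. Hence some link from $x_i$ to $x_{i+1}$
decreases $h$ by at least $\ell/k=d$. Charge the critical path to this link.

By Lemma~\ref{lem:graph}, the path is determined by $v_{h(x_i)}$ and
$v_{h(x_{i+1})}$, and hence by an element of
$\Gamma(x_i)\times\Gamma(x_{i+1})$. Each of the $O(W)$ links is therefore charged
at most $\gamma^2$ times, and
\[
W=\Omega\bigl(k^{2d^3-d^2}/\gamma^2\bigr)=\Omega\bigl(k^{2d^3-3d^2-3}\bigr).
\]
Choose $d$ so that $2d^3-3d^2-3>(2-\varepsilon)(d^3+2d^2+1)$, and take
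$0<\delta<1/(2d^3+4d^2+2)$.
\end{proof}

\subsection{Two Priorities}\label{sec:server}

We now return to the server of Section~\ref{sec:overview}. Its data are bits and
indices, which an implementation may encode in any way. For positive integers
$m$ and $s$, let $n=8ms$. The main thread of $\Pi_{m,s}$ runs at $\lo$ and spawns
the following threads at $\lo$, keeping their handles in balanced trees.
\begin{itemize}
\item Item $j\in[n]$ inputs a bit $x_j$ and returns it.
\item Group $i\in[m]$ inputs a sequence $S_i\in[n]^s$ and syncs on those items.
\item Session $c\in[s]$ inputs $m$ bits describing a set $T_c\subseteq[m]$ and
syncs on those groups. If $T_c\ne\emptyset$, it then spawns $m$ handlers at
$\hi$. Each handler inputs an index $j$, syncs on item $j$ and outputs $x_j$.
\end{itemize}
Again all events use different channels. Let $U(T)$ be the set of entries of the
$S_i$ with $i\in T$. An environment is \emph{valid} if it supplies all of these
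inputs and every query in session $c$ lies in $U(T_c)$. On valid environments,
the run is complete and well-formed, the work is $O(n\log n)$, and each reaction
has size $O(\log n)$.

The proof of the lower bound is an encoding argument. A fast handler can consult
only a few groups for each query, so the queries for which it consults group $i$
reveal much about $S_i$. The session must have read that information beforehand,
and must have done so separately for most of its groups.

\begin{thm}\label{thm:server}
Let $\Pi'$ be a well-typed program of size $n^{O(1)}$, over any priority order in
which $\hi\not\preceq\lo$, that implements $\Pi_{m,s}$ on valid environments.
Suppose that on each of them the work is at most $W$ and the reactions have
total size at most $msQ$. Then
\[
Q=\Omega(m/\log^2n)\qquad\text{or}\qquad W=\Omega(ms^2/\log^3n).
\]
\end{thm}
\begin{proof}
We have $Q\ge1$ and $W\ge n$, and may assume $W\le n^2$. Logarithms are binary.
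Put $L=\lceil5\log n\rceil$ and $q=\lceil64Q\rceil$. We may also assume that
\begin{equation}\label{eq:small}
\kappa q(L+1)\le m/32,
\end{equation}
since otherwise the first alternative holds. Choose $x$, the $S_i$ and the $T_c$
independently and uniformly at random.

\emph{Step 1: choosing a handler.}
Let $g_c$ be the run of $\Pi'$ when only $x$, $T_c$ and the $S_i$ with $i\in T_c$
are supplied. Call its vertices \emph{private} if they descend from an input of
session $c$, and \emph{shared} otherwise. Let $F_c$ count the private vertices.
The runs $g_c$ are subgraphs of a single valid run, in which their private parts
are disjoint. Thus $\sum_cF_c\le W$.

Let $Q_{c,e}$ be the largest reaction size of handler $e$ of session $c$ over its
valid queries, or $0$ if $T_c=\emptyset$. A reply descends only from its own
query and from inputs supplied in $g_c$. Different reactions are therefore
disjoint, and their maxima can be attained together. Thus
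$\sum_{c,e}Q_{c,e}\le msQ$. Averaging $s\E F_c/W+\E Q_{c,e}/Q$ over all pairs, we
find $c$ and $e$ with
\[
\E F_c\le2W/s\qquad\text{and}\qquad\E Q_{c,e}\le2Q.
\]
Fix them, and write $g,T,F$ for $g_c,T_c,F_c$. Call an outcome \emph{slow} if
$Q_{c,e}>q$. This has probability at most $1/32$.

\emph{Step 2: shared vertices depend on few groups.}
Let $D(u)$ be the set of groups having an input among the ancestors of $u$, and
let $\Delta$ be the largest $|D(u)|$ over shared vertices of $g$. The run on $x$
and all of the $S_i$ has at most $W$ vertices and is independent of $T$. The
shared vertices of $g$ are its vertices with $D(u)\subseteq T$, a condition that
has probability $2^{-|D(u)|}$. Hence $\Pr[\Delta>L]\le W2^{-L}\le n^{-3}$. Since
$\Delta\le n$ and $F\le n^2$,
\begin{equation}\label{eq:delta}
\E\Delta\le L+1\qquad\text{and}\qquad\E[\Delta F]\le2LW/s+1.
\end{equation}
For $i\in T$, call a shared vertex \emph{$i$-hidden} if $i\in D(u)$, and
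\emph{$i$-visible} otherwise.

\emph{Step 3: probing the handler.}
Suppose $T\ne\emptyset$. Exactly one thread $H$ of $g$ is blocked on the chosen
query channel. For any $j\in[n]$, valid or not, define the \emph{probe} for $j$
as follows. Supply $j$ and execute $H$. On a sync with an unfinished thread
spawned during the probe, first execute that thread in the same way. Stop when
$H$ outputs. Give up after attempting $q$ steps, on any further input, on a
cyclic wait, or on finding that the target of a sync is an unfinished thread of
$g$. A probe inspects at most $\kappa q$ records of $g$. By typing, all threads
that it executes or syncs on have priority at least $\hi$.

If $j\in U(T)$, the probe executes only reaction vertices. By
Lemma~\ref{lem:reaction}, it never syncs on an unfinished thread of $g$. Unless
the outcome is slow, it therefore outputs $x_j$.

Now let $j\notin U(T)$, and suppose that the probe reaches an output $r$. The
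only vertex of $g$ or of the probe that reads $x_j$ is the input event of item
$j$, at priority $\lo$. If it were an ancestor of $r$, then by
Lemma~\ref{lem:sound} it would be an ancestor of $\first(H)$. It would then
precede the query in a valid run extending $g$, contrary to the behavior of
$\Pi_{m,s}$. By determinacy, flipping $x_j$ leaves this output unchanged. So the
probe outputs $x_j$ for at most one of the two values of that bit. Writing $J$
for the set of all $j\in[n]$ whose probes output $x_j$, we obtain
\begin{equation}\label{eq:J}
\E\bigl[\,|J|\bigm|T\,\bigr]\le ms+n/2=5n/8.
\end{equation}

\emph{Step 4: candidate sets.}
For $i\in T$, let $J_i=[n]$ if the outcome is slow. Otherwise let $J_i$ consist
of $J$ and every $j$ whose probe inspects an $i$-hidden vertex. Every entry of
$S_i$ lies in $J_i$. Each vertex is hidden for at most $\Delta$ groups, so
\eqref{eq:small}, \eqref{eq:delta} and~\eqref{eq:J} give
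\[
\E\sum_{i\in T}|J_i|\le\frac{mn}{32}+n\kappa q(L+1)+\frac m2\cdot\frac{5n}8
\le\frac{3mn}8.
\]
Write $\E_i$ for expectation conditioned on $i\in T$, an event of probability
$1/2$. Then
\begin{equation}\label{eq:cand}
\frac1m\sum_{i=1}^m\E_i|J_i|\le\frac{3n}4.
\end{equation}

\emph{Step 5: encoding a candidate set.}
Suppose $i\in T$, and give a decoder $Y_i=(x,T,(S_{i'})_{i'\ne i})$. It can
compute the $i$-visible vertices, which form the run with group $i$ and the
session removed from the environment of $g$. Number these vertices canonically,
and give the $i$-hidden vertices further numbers. Identify a thread other than
the main thread by the number of its spawning vertex.

The string $M_i$ states whether the outcome is slow. It then lists each
$i$-hidden vertex inspected by a private vertex, giving its number, its thread
and its record, with pointers written as numbers. We use a prefix-free code with
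$O(1)$ bits plus $O(\log n)$ bits per listed vertex. We claim that $Y_i$ and
$M_i$ determine $J_i$.

First, the decoder reconstructs the private vertices. A vertex is private
exactly when it reads a session channel or has a private immediate predecessor.
Private vertices read no other channels, because the inputs of items and groups
do not descend from session inputs. The decoder repeatedly executes any step
that is private by this criterion and whose immediate predecessors it knows.
Such a step belongs to $g$, and each record it inspects is $i$-visible, listed in
$M_i$, or already reconstructed. By induction in the ancestor order, every
private vertex is reconstructed. These include the last vertex of $H$ in $g$.

Next, unless the outcome is slow, the decoder simulates each probe until it ends
or is about to inspect an $i$-hidden vertex. Either result decides whether
$j\in J_i$. It remains to check that the decoder can simulate a sync on a thread
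$b$ of $g$. The probe first inspects the vertex that spawned $b$, so suppose
that this vertex is not $i$-hidden. If it is private, so are all vertices of
$b$. If it is $i$-visible, then by Lemma~\ref{lem:sound} no vertex of $b$
descends from an input of group $i$, because $\hi\preceq\Prio(b)$ and
$\hi\not\preceq\lo$. In both cases the decoder knows every vertex of $b$ in $g$.
It thus knows whether $b$ has finished and, if so, its last record. This proves
the claim.

\emph{Step 6: counting bits.}
Conditioned on $i\in T$, the sequence $S_i$ is uniform on $[n]^s$ and
independent of $Y_i$, and it lies in $J_i^s$. Writing $\mathrm H$ for entropy
under this conditioning,
\[
s\log n=\mathrm H(S_i\mid Y_i)\le\mathrm H(M_i)+\mathrm H(S_i\mid Y_i,M_i)
\le\E_i|M_i|+s\log\E_i|J_i|.
\]
By concavity and~\eqref{eq:cand}, the average of $\E_i|M_i|$ over $i$ is at least
$s\log(4/3)$. On the other hand, private vertices inspect at most $\kappa F$
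records, each listed for at most $\Delta$ groups. By~\eqref{eq:delta} and
$W\ge ms$, the same average is at most
\[
O(1)+\frac2m\cdot O(\kappa\log n)\cdot\E[\Delta F]
=O\!\left(\frac{W\log^3n}{ms}\right).
\]
Therefore $W=\Omega(ms^2/\log^3n)$.
\end{proof}

\begin{cor}\label{cor:server}
Under the hypotheses of Theorem~\ref{thm:server}:
\begin{enumerate}
\item If $m=s$, then $W=\Omega(n^{3/2}/\log^3n)$, whatever the reaction sizes.
\item For constant $b\ge0$, if $m=\Theta(\log^{b+3}n)$ and $Q=O(\log^bn)$, then
$W=\Omega(n^2/\log^{b+6}n)$.
\end{enumerate}
\end{cor}
\begin{proof}
Reactions are disjoint, so in the first part we may take $Q=W/(ms)$. Both
alternatives then give the bound. In the second part, the first alternative
fails for large $n$, and $ms^2=n^2/(64m)$.
\end{proof}

Both alternatives in Theorem~\ref{thm:server} are tight up to logarithmic
factors. Let each group return a search tree of its items. Handlers that search
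all trees of their session achieve $Q=O(m\log n)$. Sessions that merge these
trees achieve $W=O(ms^2\log n)$ with $Q=O(\log n)$.

\subsection{Two Priorities Without a Protocol}

Theorem~\ref{thm:quadratic} uses many priorities, and Theorem~\ref{thm:server}
restricts the inputs. We finish with a weaker conclusion that needs neither.

A \emph{Steiner shortcut} for a digraph $G=(V,E)$ is a digraph that contains $G$,
possibly has additional nodes, and has the same reachability relation on $V$.
Its \emph{diameter} is the largest finite distance between nodes of $V$. The
Steiner Shortcut Conjecture~\cite{B25} states that every digraph with $M$ edges
has a Steiner shortcut with $\tO(M)$ edges and polylogarithmic diameter.
Bernstein, Fleischmann, Haeupler, Hoppenworth and Saranurak~\cite{B26} proved it
false. It is then false for acyclic graphs too, since a strongly connected
component can be contracted to a representative joined to its members in both
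directions.

\begin{thm}\label{thm:steiner}
Let $G$ be an acyclic digraph with $M\ge2$ edges and no isolated nodes. There is
an unchecked program with two priorities, opaque messages, polynomial size and
work $O(M\log M)$, whose runs are complete and well-formed whenever all inputs
are supplied, with the following property. Suppose that it has a well-typed
implementation of polynomial size on these environments, possibly using
additional priorities, with work at most $W$ and stretch at most $\sigma\ge1$.
Then $G$ has a Steiner shortcut with $O(W+M)$ edges and diameter
$O(\sigma\log^2M)$.
\end{thm}
\begin{proof}
For each node $v$, in topological order, the main thread spawns two threads at
$\lo$. Thread $A_v$ inputs a message and returns it. Thread $B_v$ syncs on $A_v$
and on $B_u$ for each in-neighbor $u$, and then spawns a handler at $\hi$. The
handler inputs a word and, by binary search in its code, maps it onto the set of
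nodes $u$ that reach $v$. It syncs on $A_u$ and outputs the message. The program
has the stated size, work and well-formedness, and its handlers have span
$O(\log M)$.

Let $g$ be the run of the implementation with distinct messages and no queries.
Let $z_v$ be the input event of $A_v$, and $x_v$ the last vertex in $g$ of the
handler of $v$. Add the vertices of $g$ to $G$. Add an edge $y\to x$ for every
move from $x$ to $y$ in $g$, and edges $v\to z_v$ and $x_v\to v$ for every $v$.
There are $O(W+M)$ edges. If $u$ reaches $v$ in $G$, Lemma~\ref{lem:path} gives a
path from $u$ to $v$ of length $O(\sigma\log^2M)$.

For $x\in g$, let $K(x)$ be the set of $u$ such that $z_u$ is an ancestor of $x$.
A move from $x$ to $y$ has $K(y)\subseteq K(x)$. This is immediate for a link,
and follows from Lemma~\ref{lem:sound} for a jump. Since behaviors agree,
$K(x_v)$ is the set of nodes that reach $v$ in $G$. Hence a path from $u$ to $v$
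whose interior lies in $g$ exists only if $u$ reaches $v$ in $G$. By
transitivity, reachability on $V$ is unchanged.
\end{proof}

\begin{cor}
Consider the two-priority unchecked programs with opaque messages whose runs are
complete and well-formed whenever all inputs are supplied. No translation gives
all of them well-typed implementations of polynomial size with work $\tO(N)$ and
polylogarithmic stretch.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:steiner}, such a translation would prove the Steiner
Shortcut Conjecture for acyclic graphs.
\end{proof}

\section{Related Work}

\paragraph{Responsive Parallelism.}
Muller, Acar and Harper developed types and cost graphs first for two
priorities~\cite{MAH17} and then for partial orders~\cite{MAH18}. The latter
paper distinguishes well-formed graphs from the strongly well-formed graphs that
typing guarantees, and that gap is the source of our question. Later work adds
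fairness~\cite{MWA19}, references~\cite{MSG20}, locks and condition
variables~\cite{MSK23}, and dynamic priorities~\cite{LDM26}. The case for
references in~\cite{MSG20} is that threads running concurrently at different
priorities need to communicate. Our results show that references also give a
polynomial saving for deterministic behaviors that the pure calculus can already
express.

\paragraph{Efficiency of Language Features.}
Pippenger~\cite{Pip96} showed that purity costs a logarithmic factor, and no
more, for sequential online computation with atomic symbols. Our opaque messages
play the role of his symbols, and preservation of dependences plays the role of
his online requirement. Bird, Jones and de Moor~\cite{BJM97} showed that laziness
removes the gap for his example. Hillerstr\"om, Lindley and Longley~\cite{HLL20}
proved an asymptotic advantage for effect handlers. In our separations, both
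languages are pure and have the same dynamic semantics. They differ in one
premise of one typing rule.

\paragraph{Shortcuts.}
The graph of Lemma~\ref{lem:graph}, and the idea of charging a critical path to
a long shortcut, are due to Hesse~\cite{Hesse03}. His bound alone does not give
Theorem~\ref{thm:quadratic}: a program's auxiliary records act as Steiner nodes,
and Steiner nodes defeat his graphs~\cite{B25}. Our lineage argument shows that
typing and short spans limit what those records can do. The lower bound
of~\cite{B26} for unrestricted Steiner nodes is used only in the last corollary.

\paragraph{Data Structures.}
Copying a store at a fork and merging stores at a join is familiar from
concurrent revisions~\cite{BBL10} and confluent persistence~\cite{FK03}. The
stages of our server resemble P\u{a}tra\c{s}cu's multiphase
problem~\cite{Pat10}, and encoding an update by the cells later read from it
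follows the information transfer method~\cite{PD06}. We obtain a polynomial
bound because behavioral equivalence forces each shared record to depend on few
groups. We claim no new bound in the ordinary cell-probe model.

\section{Conclusion}

With datatypes and arithmetic, the type system of \calc{} can express the
behavior of every complete well-formed run of an unchecked program. If the
priority order is kept, the code stays polynomial and spans are nearly
preserved, the worst-case work of doing so has exponent two. Two questions
remain open. If spans may grow freely, our bounds place the exponent between
$3/2$ and $2$. We also do not know whether the exponent two is necessary for
two-priority programs that are well-formed on all inputs.

\end{document}
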